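# A short proof of the error bound for online gradient descent learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the capacity independent bound of Ying and Pontil for the last output of unregularized least-square online gradient descent in a reproducing kernel Hilbert space. The proof rests on a multiplicative one-step inequality for a regularized error centered at the current iterate, obtained by completing a square. It needs no integral operator, no error decomposition and no preliminary bound on the learning sequence. It gives the theorem with smaller constants and for a wider range of step sizes.

**Short Title:** A short proof for online gradient descent

**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, last iterate, Moreau envelope.

**AMS Subject Classification Numbers:** 68Q32, 68T05, 62J02, 62L20.

## 1 Introduction

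Let $\rho$ be a probability measure on $Z:=X\times Y$, where $X\subset\mathbb R^d$ is compact, $Y\subseteq\mathbb R$ and $\int_Z y^2d\rho<\infty$. Write $\rho_X$ for its marginal on $X$ and $\|\cdot\|_\rho$ for the norm of $\mathcal L^2_{\rho_X}$. The *generalization error* $\mathcal E(f):=\int_Z(f(x)-y)^2d\rho$ and the *regression function* $f_\rho(x):=\int_Y y\,d\rho(y|x)$ are related by

$$\mathcal E(f)=\mathcal E(f_\rho)+\|f-f_\rho\|_\rho^2,\qquad f\in\mathcal L^2_{\rho_X}.\tag{1.1}$$

Fix a Mercer kernel $K$ on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x:=K(x,\cdot)$. Thus $\langle f,K_x\rangle_K=f(x)$ for $f\in\mathcal H_K$. Given independent samples $z_t=(x_t,y_t)$ from $\rho$ and deterministic step sizes $\eta_t>0$, *online gradient descent* computes

$$f_1=0,\qquad f_{t+1}=f_t-\eta_t(f_t(x_t)-y_t)K_{x_t},\qquad t\in\mathbb N_T:=\{1,\dots,T\}.\tag{1.2}$$

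The main theorem of Ying and Pontil [12] bounds $\mathbb E\|f_{T+1}-f_\rho\|_\rho^2$ for polynomially decaying step sizes, with no further assumption on $\rho$ or $K$. Three features make this difficult. The bound concerns the last output, $\mathcal E$ need not attain its infimum on $\mathcal H_K$, and the noise in step $t$ is governed by $\mathcal E(f_t)$, which is itself unknown. Our purpose is to deal with all three in one elementary inequality.

Section 2 states the results and relates the argument to earlier work. Section 3 and Section 4.1 contain the whole proof of the main theorem, and use no outside result. Sections 4.2 and 5 show that the same estimates give the convergence theorems and the rates obtained in [12] for (1.2).

## 2 Main results

Put $\kappa:=\sup_{x\in X}\sqrt{K(x,x)}$, so that $\|K_x\|_K\le\kappa$ and $\|f\|_\rho\le\kappa\|f\|_K$. Approximation of $f_\rho$ from $\mathcal H_K$ is measured by the *$K$-functional* or by the *regularization error*,

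$$\mathcal K(s,f_\rho):=\inf_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho+s\|f\|_K\big\},\qquad \mathcal D(\lambda):=\inf_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}.$$

Both are nondecreasing in their parameter, and $\mathcal D(s^2)\le\mathcal K(s,f_\rho)^2$. For $\theta\in[0,1)$ we write $m:=\min\{\theta,1-\theta\}$.

For $\theta\in(0,1)$, the constants of [12] are

$$b_\theta:=2(1+\kappa)\sqrt{\frac{1-\theta}{1-2^{\theta-1}}},\qquad c_\rho:=4(1+\kappa)^4\big(20\|f_\rho\|_\rho^2+3\mathcal E(f_\rho)\big),$$

together with $c_{1/2}:=13$, $\mu(1/2):=1248(1+\kappa)^4$ and, for $\theta\ne1/2$,

$$c_\theta:=\frac{13}{(1-2^{\theta-1})|2\theta-1|},\qquad \mu(\theta):=16(1+\kappa)^4c_\theta\Big(\ln\frac8{1-\theta}+\frac1m\Big).$$

### 2.1 Main theorems

The result to be proved is the following.

**Theorem 1** (Ying and Pontil [12, Theorem 1]). *Suppose that $\theta\in(0,1)$, $\mu\ge\mu(\theta)$ and $\eta_t=t^{-\theta}/\mu$. For every $T\in\mathbb N$, the output of (1.2) satisfies*

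$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le\mathcal K\big(b_\theta\sqrt\mu\,T^{-(1-\theta)/2},f_\rho\big)^2+\frac{c_\rho c_\theta}{\mu}\,T^{-m}\ln\frac{8T}{1-\theta}.\tag{2.1}$$

We obtain it from a bound for general step sizes, which need not be monotone. Define

$$s_t:=\sum_{j=t}^T\eta_j,\qquad s_{T+1}:=0,\qquad \delta_T:=2\kappa^2\sum_{t=1}^T\frac{\eta_t^2}{s_t}.$$

**Theorem 2.** *If $\eta_t\kappa^2\le1$ for all $t\in\mathbb N_T$, then*

$$\mathbb E\,\mathcal E(f_{T+1})\le e^{\delta_T}\inf_{f\in\mathcal H_K}\Big\{\mathcal E(f)+\frac{\|f\|_K^2}{s_1}\Big\}.\tag{2.2}$$

For polynomial or constant step sizes, this becomes a sharper form of (2.1).

**Corollary 1.** *Let $\theta\in[0,1)$, $\mu>0$ and $\eta_t=t^{-\theta}/\mu$. If*

$$\mu\ge\kappa^2\qquad\text{and}\qquad\varepsilon_T:=\frac{4\kappa^2}{\mu}\,T^{-m}\ln(eT)\le1,\tag{2.3}$$

*then*

$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le\mathcal D\big(\mu T^{\theta-1}\big)+\frac{8\kappa^2\mathcal E(0)}{\mu}\,T^{-m}\ln(eT).\tag{2.4}$$

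*When $\theta>0$ and $\mu\ge4\kappa^2/m$, condition (2.3) holds for every $T$.*

The constants $c_\theta$ and $\mu(\theta)$ blow up as $\theta\to1/2$, whereas those of Corollary 1 stay bounded. The case $\theta=0$ contains the constant step size bound [12, Theorem 4].

The next statement contains [12, Theorems 2 and 5(1)].

**Corollary 2.** *Suppose either that $\eta_t=t^{-\theta}/\mu$ with fixed $\theta\in(0,1)$ and $\mu\ge\kappa^2$, or that $\eta_t=\eta(T)$ with $T\eta(T)\to\infty$ and $\eta(T)\ln T\to0$. Then*

$$\lim_{T\to\infty}\mathbb E\|f_{T+1}-f_\rho\|_\rho^2=\inf_{f\in\mathcal H_K}\|f-f_\rho\|_\rho^2.$$

Rates require a regularity assumption, which is stated through the operator $L_Kf:=\int_Xf(x)K_x\,d\rho_X(x)$ on $\mathcal L^2_{\rho_X}$. Our last result contains [12, Theorems 3 and 6].

**Theorem 3.** *Let $f_\rho\in L_K^\beta(\mathcal L^2_{\rho_X})$ with $\beta>0$, put $\gamma:=\frac{2\beta}{2\beta+1}$, and fix $c>0$ with $c\kappa^2\le1$. Assume either (a) $\eta_t=ct^{-\gamma}$ and $\beta\le1/2$, or (b) $\eta_t=cT^{-\gamma}$. Then, as $T\to\infty$,*

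$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2=O(T^{-\gamma}\ln T).\tag{2.5}$$

*In case (b) with $\beta>1/2$, we also have*

$$\mathbb E\|f_{T+1}-f_\rho\|_K^2=O\big(T^{-\frac{2\beta-1}{2\beta+1}}\big).\tag{2.6}$$

Theorem 7 of [12] concerns a different, regularized algorithm and is not considered here.

### 2.2 Comparisons and discussions

We compare first with the original proof of Theorem 1, which has four stages:

1. The recursion is unrolled into products of the operators $I-\eta_tL_K$, and the error is decomposed by martingale orthogonality [12, Proposition 1].
2. The products are estimated by spectral calculus, using the description of $\mathcal H_K$ as the range of $L_K^{1/2}$ [12, Lemmas 4–6].
3. A separate induction bounds $\mathbb E\,\mathcal E(f_t)$ uniformly in $t$ [12, Proposition 2].
4. A step size sum is split and compared with integrals, in three ranges of $\theta$ [12, Lemma 7].

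The operator method was later refined under capacity assumptions, see for example [7]. Here Lemmas 1 and 2 replace the first three stages, and a standard partial fraction identity replaces the fourth.

A second line of work reaches the last iterate through convexity. Shamir and Zhang [10] compare it with averages of earlier iterates, and Lin and Zhou [8] use arguments of this kind for kernel methods. Zamani and Glineur [13] introduced a moving reference point, which Liu and Zhou [9] carried over to stochastic gradients. For smooth losses, the assumption of bounded variance was removed in [1, 5] for constant step sizes, and in [11] for nonincreasing ones. In particular, a factor of the same type as $e^{\delta_T}$ occurs in [11, Lemma 3.4]. The results of [1, 5, 11] assume a minimizer, and their proofs choose weights that eliminate the errors of all earlier iterates from a sum. We need neither a minimizer nor such weights.

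The work closest to ours is that of Grimmer and Shen [6] and of Condat and Richtárik [3]. The former interpret their induction through the Moreau envelope whose parameter is proportional to the sum of the remaining step sizes. The latter use this envelope directly as a potential. The potential (3.3) is the same up to the scaling of its parameter, and the credit for it is theirs. Both papers find exact worst-case constants, which we do not attempt. In the smooth case, [3] combines a curvature bound for the envelope with a sum-of-squares estimate for a deterministic step. Both papers also assume prescribed bounds on the variance. For (1.2) the available bound is $\kappa^2\,\mathbb E\,\mathcal E(f_t)$, so their estimates leave stage 3 to be done.

The contribution of this paper is Lemma 2, which removes that stage and needs no regularity theory for the envelope. We bound the noise by the error of the *trial point in the infimum defining the envelope*. That error is a part of the potential, so the recursion closes by itself. The splitting of the gradient in Lemma 1 is familiar when the reference point is a minimizer [2, 5]. We apply it at an arbitrary point.

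Finally, (2.2) has the same multiplicative form as Zhang's bounds for Tikhonov regularization [14] and for averaged stochastic gradient descent [15]. It can be read as their counterpart for the last output.

## 3 Regularized error and basic estimates

For $f\in\mathcal H_K$ and $z=(x,y)$ drawn from $\rho$, put

$$g_z(f):=(f(x)-y)K_x,\qquad G(f):=\mathbb E_z\,g_z(f).$$

The mean exists in $\mathcal H_K$ because $\mathbb E_z\|g_z(f)\|_K^2\le\kappa^2\mathcal E(f)$. The algorithm reads $f_{t+1}=f_t-\eta_tg_{z_t}(f_t)$.

### 3.1 Estimates for one step

Throughout this subsection, $\eta>0$ and $\eta\kappa^2\le1$. For $h,v\in\mathcal H_K$, expanding the square and using the reproducing property gives

$$\mathcal E(h+\eta v)=\mathcal E(h)+2\eta\langle G(h),v\rangle_K+\eta^2\|v\|_\rho^2\le\mathcal E(h)+2\eta\langle G(h),v\rangle_K+\eta\|v\|_K^2.\tag{3.1}$$

The first lemma compares a random step from $f$ with a mean step from $h$.

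**Lemma 1.** *For all $f,h\in\mathcal H_K$,*

$$\mathbb E_z\big\|f-h-\eta\big(g_z(f)-G(h)\big)\big\|_K^2\le\|f-h\|_K^2+2\kappa^2\eta^2\mathcal E(h).\tag{3.2}$$

*Proof.* Let $w:=f-h$ and

$$\xi:=g_z(f)-G(h)=w(x)K_x+\big(g_z(h)-G(h)\big).$$

The last summand has mean zero, and its second moment is at most $\mathbb E_z\|g_z(h)\|_K^2\le\kappa^2\mathcal E(h)$. Hence $\mathbb E_z\langle w,\xi\rangle_K=\|w\|_\rho^2$ and $\mathbb E_z\|\xi\|_K^2\le2\kappa^2\|w\|_\rho^2+2\kappa^2\mathcal E(h)$. Therefore

$$\mathbb E_z\|w-\eta\xi\|_K^2\le\|w\|_K^2-2\eta(1-\eta\kappa^2)\|w\|_\rho^2+2\kappa^2\eta^2\mathcal E(h),$$

and the middle term can be dropped. $\square$

For $s\ge0$, define the *regularized error centered at $f$*, or Moreau envelope, by

$$\mathcal E_s(f):=\inf_{u\in\mathcal H_K}\big\{\mathcal E(f-su)+s\|u\|_K^2\big\}.\tag{3.3}$$

It is nonnegative. As an infimum of continuous functions it is upper semicontinuous, hence measurable. Clearly $\mathcal E_0=\mathcal E$, and

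$$\mathcal E_s(f)=\inf_{h\in\mathcal H_K}\Big\{\mathcal E(h)+\frac{\|f-h\|_K^2}{s}\Big\},\qquad s>0.\tag{3.4}$$

One step of the algorithm lowers the parameter by $\eta$, at the price of a multiplicative factor.

**Lemma 2.** *For all $f\in\mathcal H_K$ and $s\ge\eta$,*

$$\mathbb E_z\,\mathcal E_{s-\eta}\big(f-\eta g_z(f)\big)\le\Big(1+\frac{2\kappa^2\eta^2}{s}\Big)\mathcal E_s(f).$$

*Proof.* Fix $h\in\mathcal H_K$ and define $v=v(z)$ by $f-\eta g_z(f)=h+sv$. Take $u=v$ in the definition of $\mathcal E_{s-\eta}$, apply (3.1), and complete the square:

$$\begin{aligned}
\mathcal E_{s-\eta}(h+sv)&\le\mathcal E(h+\eta v)+(s-\eta)\|v\|_K^2\\
&\le\mathcal E(h)+2\eta\langle G(h),v\rangle_K+s\|v\|_K^2\\
&\le\mathcal E(h)+\frac1s\|sv+\eta G(h)\|_K^2.
\end{aligned}$$

Now $sv+\eta G(h)=f-h-\eta(g_z(f)-G(h))$. By Lemma 1, the expectation of the last line is at most

$$\mathcal E(h)+\frac{\|f-h\|_K^2+2\kappa^2\eta^2\mathcal E(h)}{s}\le\Big(1+\frac{2\kappa^2\eta^2}{s}\Big)\Big(\mathcal E(h)+\frac{\|f-h\|_K^2}{s}\Big).$$

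Take the infimum over $h$ and use (3.4). $\square$

### 3.2 Estimates for the step sizes

**Lemma 3.** *If $\eta_t=t^{-\theta}/\mu$ with $\theta\in[0,1)$ and $\mu>0$, then $s_1\ge T^{1-\theta}/\mu$ and $\delta_T\le\varepsilon_T$.*

*Proof.* The step sizes do not increase, so $s_t\ge(T+1-t)T^{-\theta}/\mu$. The case $t=1$ is the first claim. Moreover, $t^{1-2\theta}\le T^{\max\{0,1-2\theta\}}=T^{1-\theta-m}$ for $t\in\mathbb N_T$. Thus

$$\frac{\eta_t^2}{s_t}\le\frac{T^\theta\,t^{1-2\theta}}{\mu\,t(T+1-t)}\le\frac{T^{1-m}}{\mu\,t(T+1-t)}\le\frac{T^{-m}}{\mu}\Big(\frac1t+\frac1{T+1-t}\Big).$$

Sum over $t$ and use $\sum_{t=1}^T1/t\le\ln(eT)$. $\square$

## 4 Error bounds and convergence

### 4.1 Proofs of error bounds

**Proof of Theorem 2.** The sample $z_t$ is independent of $f_t$, and $s_{t+1}=s_t-\eta_t$. Lemma 2, applied conditionally on $f_t$, gives

$$\mathbb E\,\mathcal E_{s_{t+1}}(f_{t+1})\le e^{2\kappa^2\eta_t^2/s_t}\,\mathbb E\,\mathcal E_{s_t}(f_t).$$

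Since $s_{T+1}=0$, chaining these inequalities yields

$$\mathbb E\,\mathcal E(f_{T+1})\le e^{\delta_T}\,\mathbb E\,\mathcal E_{s_t}(f_t),\qquad t\in\mathbb N_T.\tag{4.1}$$

By (3.4) and $f_1=0$, the case $t=1$ is (2.2). $\square$

**Proof of Corollary 1.** Theorem 2 applies because $\mu\ge\kappa^2$. By (1.1), the infimum in (2.2) equals $\mathcal E(f_\rho)+\mathcal D(1/s_1)$, and the choice $f=0$ shows that it is at most $\mathcal E(0)$. Lemma 3 and $\varepsilon_T\le1$ give $e^{\delta_T}\le1+2\varepsilon_T$ and $1/s_1\le\mu T^{\theta-1}$. Hence

$$\mathbb E\,\mathcal E(f_{T+1})\le\mathcal E(f_\rho)+\mathcal D(\mu T^{\theta-1})+2\varepsilon_T\,\mathcal E(0),$$

which is (2.4). For $\theta>0$ we have $T^m\ge1+m\ln T\ge m\ln(eT)$, so $\varepsilon_T\le4\kappa^2/(m\mu)$. This proves the last assertion. $\square$

**Proof of Theorem 1.** Only the constants remain to be compared. Since $c_\theta\ge13$, both cases of the definition give $\mu(\theta)\ge208(1+\kappa)^4/m\ge4\kappa^2/m$. So (2.4) holds for every $T$.

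From $1-2^{\theta-1}\le(1-\theta)\ln2$ we get $b_\theta\ge1$, and therefore

$$\mathcal D(\mu T^{\theta-1})\le\mathcal K\big(b_\theta\sqrt\mu\,T^{-(1-\theta)/2},f_\rho\big)^2.$$

By (1.1), $\mathcal E(0)=\|f_\rho\|_\rho^2+\mathcal E(f_\rho)$, so $8\kappa^2\mathcal E(0)\le c_\rho c_\theta$. As $eT\le8T/(1-\theta)$, the bound (2.1) follows. $\square$

For constant step sizes, the hypothesis $16(1+\kappa)^4\eta\ln(8T)\le1$ of [12, Theorem 4] implies (2.3) with $\theta=0$ and $\mu=1/\eta$. The right-hand side of (2.4) is then at most $\mathcal K\big(2(1+\kappa)(\eta T)^{-1/2},f_\rho\big)^2+c_\rho\eta\ln(8T)$, which is the bound of that theorem.

### 4.2 Proof of convergence

**Proof of Corollary 2.** In the second case take $\theta=0$ and $\mu=1/\eta(T)$. In both cases, (2.3) holds for large $T$, while $\varepsilon_T\to0$ and $\mu T^{\theta-1}\to0$. Interchanging two infima gives

$$\lim_{\lambda\to0+}\mathcal D(\lambda)=\inf_{\lambda>0}\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\|f-f_\rho\|_\rho^2.$$

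Thus (2.4) bounds the upper limit by this infimum. The matching lower bound holds because $f_{T+1}\in\mathcal H_K$. $\square$

## 5 Explicit error rates

The spectrum of $L_K$ enters only now, through the hypothesis of Theorem 3. We use the following standard facts, see [4]. The operator $L_K$ is compact and positive, and its nonzero eigenvalues satisfy $0<\lambda_j\le\kappa^2$. The corresponding orthonormal eigenfunctions $\phi_j=\lambda_j^{-1}L_K\phi_j$ lie in $\mathcal H_K$, where the functions $\sqrt{\lambda_j}\phi_j$ are orthonormal. The hypothesis $f_\rho\in L_K^\beta(\mathcal L^2_{\rho_X})$ means that

$$f_\rho=\sum_j\lambda_j^\beta a_j\phi_j,\qquad\sum_ja_j^2<\infty.$$

For $\beta\ge1/2$ this series converges in $\mathcal H_K$, and we identify $f_\rho$ with its sum.

**Proof of Theorem 3.** In case (a) take $\theta=\gamma\le1/2$ and $\mu=1/c$. In case (b) take $\theta=0$ and $\mu=T^\gamma/c$. Either way, $\mu T^{\theta-1}=T^{\gamma-1}/c$ and $\varepsilon_T=O(T^{-\gamma}\ln T)$, and (2.3) holds for large $T$.

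Suppose first that $\beta\le1/2$. Testing $\mathcal D(\lambda)$ with $\sum_{\lambda_j\ge\lambda}\lambda_j^\beta a_j\phi_j$ gives

$$\mathcal D(\lambda)\le\sum_{\lambda_j<\lambda}\lambda_j^{2\beta}a_j^2+\lambda\sum_{\lambda_j\ge\lambda}\lambda_j^{2\beta-1}a_j^2\le\lambda^{2\beta}\sum_ja_j^2.$$

Since $2\beta(1-\gamma)=\gamma$, the rate (2.5) follows from (2.4).

Now let $\beta\ge1/2$ and consider any constant step size $\eta$ with $\eta\kappa^2\le1$. Define $h_1:=0$ and $h_{t+1}:=h_t-\eta G(h_t)$. Taking $v=-G(h_t)$ in (3.1) shows that $\mathcal E(h_t)$ does not increase. Repeated use of Lemma 1 therefore gives

$$\mathbb E\|f_{k+1}-h_{k+1}\|_K^2\le2\kappa^2\mathcal E(0)\eta^2k,\qquad k\in\mathbb N_T.$$

Also $G(h)=L_K(h-f_\rho)$, so $f_\rho-h_{k+1}=\sum_j(1-\eta\lambda_j)^k\lambda_j^\beta a_j\phi_j$. Consequently,

$$\mathbb E\|f_{k+1}-f_\rho\|_K^2\le4\kappa^2\mathcal E(0)\eta^2k+2\sum_je^{-2\eta k\lambda_j}\lambda_j^{2\beta-1}a_j^2.\tag{5.1}$$

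The function $r^{2\beta-1}e^{-2r}$ is bounded on $r>0$, so the right-hand side is $O\big(\eta^2k+(\eta k)^{1-2\beta}\big)$. For $\eta=cT^{-\gamma}$ and $\lfloor T/2\rfloor\le k\le T$, this is $O\big(T^{-\frac{2\beta-1}{2\beta+1}}\big)$. The choice $k=T$ proves (2.6).

Finally, take $k=\lfloor T/2\rfloor$, so that $s_{k+1}\ge\frac c2T^{\frac1{2\beta+1}}$. Apply (4.1) with $t=k+1$ and use $h=f_\rho$ in (3.4):

$$\mathbb E\,\mathcal E(f_{T+1})\le e^{\delta_T}\Big(\mathcal E(f_\rho)+\frac{\mathbb E\|f_{k+1}-f_\rho\|_K^2}{s_{k+1}}\Big)\le(1+2\varepsilon_T)\big(\mathcal E(f_\rho)+O(T^{-\gamma})\big).$$

By (1.1), this proves (2.5) in the remaining case. $\square$

For $\beta=1/2$, dominated convergence in (5.1) with $k=T$ shows that $\mathbb E\|f_{T+1}-f_\rho\|_K^2\to0$ whenever $T\eta(T)\to\infty$ and $T\eta(T)^2\to0$. This is [12, Theorem 5(2)], where $\mathcal H_K$ is identified with $L_K^{1/2}(\mathcal L^2_{\rho_X})$.
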